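# A Short Proof of Global Convergence for a Descent Modified HS Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short, self-contained proof of the main theorem of Chen, Zhang, Ye and Chen: if the initial level set is bounded and the gradient is Lipschitz continuous near it, then their modified HS+ method with the standard Wolfe line search satisfies $\liminf\|g_k\|=0$, without convexity. The usual proof of such a theorem sums the changes of the normalized search directions and then estimates products of the conjugate gradient parameters over blocks of iterations. We replace both stages by a one-step inequality for an exponentially weighted length of the search direction. Their theorem for uniformly convex functions is also proved.

**Keywords:** HS method, Wolfe line search, global convergence, Lyapunov function

**AMS subject classification:** 90C30, 90C26, 65K05

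## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$. We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$

A conjugate gradient method for (1.1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0, \tag{1.2}$$

where $g_k=g(x_k)$ and the stepsize $\alpha_k>0$ comes from a line search. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ denotes the Euclidean norm.

The Hestenes–Stiefel (HS) choice $\beta_k=g_{k+1}^Ty_k/d_k^Ty_k$ [6] need not give descent directions. Dai and Liao [3] added a correction term to it, and Hager and Zhang [5] and Dai and Kou [2] found corrections that guarantee sufficient descent. Continuing this work, Chen, Zhang, Ye and Chen [1] introduced

$$\beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\Big(2\frac{\|y_k\|^2}{s_k^Ty_k}+\frac{s_k^Ty_k}{\|s_k\|^2}\Big)\frac{g_{k+1}^Ts_k}{d_k^Ty_k} \tag{1.3}$$

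and its truncation

$$\beta_k^+=\max\Big\{\beta_k,\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\Big\},\qquad 0\le\eta<1. \tag{1.4}$$

Iteration (1.2) is called the *modified HS method* when its parameter is (1.3), and the *modified HS+ method* when its parameter is (1.4). The main result of [1], Theorem 3.2 there, assumes a bounded level set and a Lipschitz continuous gradient. It states that the modified HS+ method with the Wolfe line search satisfies $\liminf\|g_k\|=0$.

The established route to such results is due to Gilbert and Nocedal [4, Section 4], and it remains in use; see, for example, [7]. One supposes that $\|g_k\|\ge\epsilon>0$ and checks that short steps give small parameters, which is called Property (\*). Three further stages follow.

1. The Zoutendijk condition is used to prove $\sum\|u_{k+1}-u_k\|^2<\infty$, where $u_k=d_k/\|d_k\|$.
2. Products of the parameters are estimated over blocks of iterations, to show that arbitrarily late blocks contain many long steps.
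3. A block is chosen in which these steps are almost parallel, which contradicts the boundedness of the iterates.

The proof in [1] verifies Property (\*) and the first stage, and refers to earlier work for the rest. The shortest complete version known to us is that of Hager and Zhang [5, Lemma 3.1 and Theorem 3.2]. They keep the first stage, bound the path length within a block, and then bound $\|d_k\|$ by applying the arithmetic–geometric mean inequality to products over blocks.

Our proof uses none of the three stages. We show that, if $\|g_k\|\ge\epsilon$ for all $k$, then for a suitable constant $C$ the numbers

$$V_k=\|d_k\|\,e^{-Cx_k^Tu_k}\qquad\text{satisfy}\qquad V_{k+1}\le\tfrac12V_k+\text{const}.$$

Hence the directions are bounded, and the line search then forces $g_k\to0$.

The underlying geometric observation is Gilbert and Nocedal's: long directions turn slowly, and a bounded set contains no long straight path. The aim of bounding $d_k$, the descent estimate and the parameter estimate (3.7) follow [5]. Splitting off a nonnegative part of the parameter is done in [1, 2, 3, 5]. Exponential weights are a familiar device in Lyapunov arguments, used for instance in [8] for the Barzilai–Borwein method on quadratics. Our contribution is the particular function $V_k$ and its use in Lemma 3.2, which we have not seen in the conjugate gradient literature.

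Section 2 rewrites the parameter and proves sufficient descent. Section 3 proves both convergence theorems of [1], without relying on any cited result. Section 4 concludes.

## 2. The descent modified HS conjugate gradient method

When $d_k^Ty_k\ne0$, put

$$t_k=\frac{g_{k+1}^Td_k}{d_k^Ty_k},\qquad h_k=\frac{(g_{k+1}-2t_ky_k)^Ty_k}{d_k^Ty_k},\qquad q_k=\frac{g_{k+1}^Td_k}{\|d_k\|^2}. \tag{2.1}$$

Here $h_k$ is the Hager–Zhang parameter. Substituting $s_k=\alpha_kd_k$ into (1.3), and using the Cauchy–Schwarz inequality, gives

$$\beta_k=h_k-q_k,\qquad \beta_k^+=\max\{h_k-q_k,\ \eta q_k\},\qquad |q_k|\,\|d_k\|\le\|g_{k+1}\|. \tag{2.2}$$

The next lemma is the sufficient descent property from [1].

**Lemma 2.1.** *Let $c=7/8$ for the modified HS method and $c=\min\{7/8,1-\eta\}$ for the modified HS+ method. If $d_k^Ty_k\neq0$, then*

$$g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2.$$

*Proof.* We have $0\le q_k\,g_{k+1}^Td_k\le\|g_{k+1}\|^2$ and

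$$h_k\,g_{k+1}^Td_k=(g_{k+1}-2t_ky_k)^T(t_ky_k)=\tfrac18\|g_{k+1}\|^2-2\big\|t_ky_k-\tfrac14g_{k+1}\big\|^2.$$

So the product of $g_{k+1}^Td_k$ with $h_k-q_k$ is at most $\frac18\|g_{k+1}\|^2$, and its product with $\eta q_k$ is at most $\eta\|g_{k+1}\|^2$. The claim follows from (1.2) and (2.2). □

## 3. Convergence analysis

The Armijo line search, with $\delta,\rho\in(0,1)$, takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{3.1}$$

The Wolfe line search, with $0<\delta<\sigma<1$, takes any $\alpha_k>0$ satisfying (3.1) and

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{3.2}$$

(The manuscript of [1] displays (3.2) with $-\sigma$, but uses it with $\sigma$. For descent directions the former condition implies the latter, so both readings are covered.) The hypotheses on $f$ are those of [1].

**Assumption 3.1.**

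(1) The set $\Theta=\{x: f(x)\le f(x_0)\}$ is bounded.

(2) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighbourhood of $\Theta$.

Since $\Theta$ is compact, $f$ is bounded below, and $\|g\|\le\gamma$ on $\Theta$ for some $\gamma>0$. As usual we suppose that $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point.

If $g_k^Td_k<0$, then (3.2) gives

$$d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|>0. \tag{3.3}$$

For uniformly convex $f$, the inequality $d_k^Ty_k>0$ holds for every positive stepsize, by (3.5) below. Induction with Lemma 2.1 and (3.1) therefore shows that, in both theorems of this section, the iteration is well defined and

$$x_k\in\Theta,\qquad g_k^Td_k\le-c\|g_k\|^2\qquad\text{for all }k\ge0. \tag{3.4}$$

The following standard lemma reduces both theorems to a bound on the directions. Only its Wolfe case is needed for general functions.

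**Lemma 3.1.** *Let Assumption 3.1 and (3.4) hold, and let the stepsizes come from the Armijo or the Wolfe line search. If $\|d_k\|\le D$ for all $k$, then $g_k\to0$.*

*Proof.* For a Wolfe step, (3.3) gives $(1-\sigma)|g_k^Td_k|\le d_k^Ty_k\le LD^2\alpha_k$.

For an Armijo step with $\alpha_k<1$, let $\phi(\tau)=f(x_k+\tau d_k)-f(x_k)-\delta\tau g_k^Td_k$. Then $\phi(0)=0$, $\phi'(0)<0$ and $\phi(\alpha_k/\rho)>0$. So $\phi$ has a negative minimum on $[0,\alpha_k/\rho]$ at an interior point $\tau$. There $x_k+\tau d_k\in\Theta$ and $\phi'(\tau)=0$, whence

$$(1-\delta)|g_k^Td_k|=(g(x_k+\tau d_k)-g_k)^Td_k\le LD^2\alpha_k/\rho.$$

In either case $\alpha_k\ge\min\{1,a|g_k^Td_k|\}$ for a constant $a>0$. By (3.1),

$$f(x_k)-f(x_{k+1})\ge\delta\min\{|g_k^Td_k|,\ a|g_k^Td_k|^2\}.$$

The left side tends to zero because $f(x_k)$ is decreasing and bounded below. Hence $g_k^Td_k\to0$, and $g_k\to0$ by (3.4). □

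### 3.1 Convergence for uniformly convex functions

Uniform convexity means that, for some $\mu>0$,

$$(g(x)-g(y))^T(x-y)\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n. \tag{3.5}$$

In this case the argument is essentially that of [1], and we include it for completeness.

**Theorem 3.1.** *Let $f$ be uniformly convex and satisfy Assumption 3.1. Then the modified HS method with the Armijo or the Wolfe line search satisfies*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Put $\kappa=L/\mu$. By (3.5), $\|y_k\|\|d_k\|\le L\|s_k\|\|d_k\|\le\kappa\,d_k^Ty_k$. So (2.1) gives $\|t_ky_k\|\le\kappa\gamma$ and $|h_k|\|d_k\|\le\kappa(1+2\kappa)\gamma$. By (2.2), $\|d_{k+1}\|\le(2+\kappa+2\kappa^2)\gamma$, and Lemma 3.1 applies. □

### 3.2 Convergence for general functions

The next lemma replaces the three stages listed in the introduction. It concerns only sequences of vectors and does not involve $f$.

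**Lemma 3.2.** *Let $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$, $\alpha_k>0$ and $d_k\ne0$. Suppose that there are positive constants $R,C,M$ and numbers $b_k$ such that, for all $k$,*

$$\|x_k\|\le R,\qquad 0\le b_k\le C\|s_k\|,\qquad\|d_{k+1}-b_kd_k\|\le M.$$

*Then $\{d_k\}$ is bounded.*

*Proof.* Define

$$V(x,d)=\|d\|\exp\Big(-C\,\frac{x^Td}{\|d\|}\Big)\quad(d\ne0),\qquad V(x,0)=0.$$

Fix $x$ with $\|x\|\le R$. For $d\neq0$ and $u=d/\|d\|$, the gradient

$$\nabla_dV(x,d)=e^{-Cx^Tu}\big(u-C(I-uu^T)x\big)$$

has norm at most $K=(1+CR)e^{CR}$. Since $V(x,\cdot)$ is also continuous at $0$, it is $K$-Lipschitz on $\mathbb R^n$.

Put $V_k=V(x_k,d_k)$. Using $b_k\ge0$ and $s_k^Td_k/\|d_k\|=\|s_k\|$, we obtain

$$V_{k+1}\le V(x_{k+1},b_kd_k)+KM=b_ke^{-C\|s_k\|}\,V_k+KM\le\tfrac12V_k+KM. \tag{3.6}$$

The last inequality holds because $b_k\le C\|s_k\|$ and $re^{-r}\le\frac12$ for $r\ge0$. By induction $V_k\le\max\{V_0,2KM\}$. Finally, $\|d_k\|\le e^{CR}V_k$. □

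We can now prove the main theorem of [1].

**Theorem 3.2.** *Let Assumption 3.1 hold and let $0\le\eta<1$. Then the modified HS+ method with the Wolfe line search satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* If not, there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. By (3.3) and (3.4),

$$d_k^Ty_k\ge(1-\sigma)c\epsilon^2,\qquad |t_k|=\Big|1-\frac{|g_k^Td_k|}{d_k^Ty_k}\Big|\le\frac1{1-\sigma}.$$

Since $\|y_k\|\le2\gamma$, we get $\|g_{k+1}-2t_ky_k\|\le5\gamma/(1-\sigma)$. Since also $\|y_k\|\le L\|s_k\|$, (2.1) gives

$$|h_k|\le C\|s_k\|,\qquad C=\frac{5\gamma L}{(1-\sigma)^2c\epsilon^2}. \tag{3.7}$$

Take $b_k=\max\{h_k,0\}$, so that $0\le b_k\le C\|s_k\|$. Each entry of this maximum differs by at most $|q_k|$ from the corresponding entry of $\beta_k^+=\max\{h_k-q_k,\eta q_k\}$. Hence $|\beta_k^+-b_k|\le|q_k|$, and by (2.2),

$$\|d_{k+1}-b_kd_k\|\le\|g_{k+1}\|+|q_k|\|d_k\|\le2\gamma.$$

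The iterates lie in the bounded set $\Theta$, so $\{d_k\}$ is bounded by Lemma 3.2. Lemma 3.1 then gives $g_k\to0$, a contradiction. □

The two remarks below are not needed for the theorems.

**Remark 3.1.** The same argument proves the theorem of Gilbert and Nocedal [4] for nonnegative parameters with Property (\*), under Assumption 3.1, sufficient descent and the Wolfe line search. When the gradient norms are bounded above and away from zero, Property (\*) provides $b>1$ and $\lambda>0$ such that $\beta_k\le b$ for all $k$, and $\beta_k\le1/(2b)$ if $\|s_k\|\le\lambda$. With $C=\lambda^{-1}\ln(2b)$, this gives $\beta_ke^{-C\|s_k\|}\le\frac12$. So (3.6) holds with $b_k=\beta_k$ and $M=\gamma$, and Lemma 3.1 yields the same contradiction.

**Remark 3.2.** The theorems of [1] are stated for (1.3), which equals $h_k-q_k$. The least squares problem that motivates this formula in [1] is $\min_\beta\|(\beta-h_k)d_k-t_ky_k\|^2$, whose solution is $h_k+q_k$. Both theorems also hold with this sign. Indeed, let $v=g_{k+1}-q_kd_k$ and $w=t_ky_k-q_kd_k$. Both vectors are orthogonal to $d_k$, so

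$$(h_k+q_k)\,g_{k+1}^Td_k=v^Tw-2\|w\|^2\le\tfrac18\|v\|^2\le\tfrac18\|g_{k+1}\|^2.$$

Thus Lemma 2.1 is unchanged, and the estimates in Theorems 3.1 and 3.2 use only $|q_k|$.

## 4. Conclusion

We have proved the two convergence theorems of Chen, Zhang, Ye and Chen under their original assumptions. For general functions, the one-step inequality (3.6) takes the place of the summability lemma for normalized directions and of all estimates over blocks of iterations. The algorithm itself is unchanged, and numerical results for it are reported in [1].
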